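\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{\textsc{A contraction proof and a correction of the envelope bounds in two-dimensional L\'evy hypothesis testing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit a theorem of Roberts and SenGupta that places a viscosity solution of each of four integro-differential equations between two explicit envelopes. The theorem cannot be proved in its stated generality: for one of the four hypotheses, the bounds can fail near a corner for every choice of the constant. A corrected version, with the same envelopes, is proved from the contraction principle and the classical Dirichlet problem. No existence or comparison theory for nonlocal equations is needed. For the hypothesis $00$, every admissible constant is covered. For $01$ and $10$, an explicit bound on the jump intensity is assumed. For $11$, the lower bound is proved in full and the upper bound is repaired.
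\end{abstract}

\textsc{JEL classification:} C12, C62.

\section{Introduction}

A sequential test observes a process until its log-likelihood ratio leaves a prescribed interval (see \cite{Wald}). In \cite{CH}, two such tests are combined to decide among four hypotheses on the drift of a planar Brownian motion. In \cite{RS}, Roberts and SenGupta pose the analogous problem for the jump sizes of two L\'evy processes. They attach an integro-differential operator on a rectangle to each hypothesis, or \emph{world}, $ij\in\{00,01,10,11\}$. Their main result, \cite[Theorem 3.6]{RS}, asserts that each boundary value problem has a viscosity solution between explicit functions $L_{ij}$ and $U_{ij}$. A one-dimensional version is given in \cite{RS2}, where the solution is assumed monotone and the jump-free solution serves as the upper envelope. That idea is reused below, as are the envelopes of \cite{RS}.

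In both papers, existence is drawn from the nonlinear Dirichlet theory of \cite{BCI}, which rests on Perron's method and a nonlocal comparison principle. In \cite{Mou}, Perron's method is carried out without comparison, and continuity comes from a weak Harnack inequality. In \cite{BS}, the required super-solution is built from an exit time problem. These theories concern nonnegative jump measures, whereas the jump term in the worlds $01$ and $10$ has a negative sign.

Here the jump measure is finite, so the integral term is a bounded perturbation of a constant-coefficient operator. Iterating on such a term is a classical device (see, e.g., \cite{GM}). We exhibit, in each world, an elementary set of functions preserved by the iteration. Existence and the bounds then follow together, and the hypotheses (A1)--(A7) of \cite{RS} play no role.

What we prove is less than the printed statement, because that statement is false. In the world $11$, its upper bound is violated by a logarithmic corner singularity, of a kind well known for the Poisson equation (see \cite{Grisvard}). In the worlds $01$ and $10$, some restriction on the parameters is needed. The one we impose is sufficient, and we do not claim that it is sharp. In the world $00$, we obtain the full admissible range and a better upper bound.

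Section \ref{sec:problem} sets up the problem, and Section \ref{sec:proof} proves the corrected theorem. Section \ref{sec:counter}, on which that proof does not depend, contains the counterexamples. Section \ref{sec:end} concludes.

\section{The Boundary Value Problem}
\label{sec:problem}

Fix a world $ij$, write $(i_1,i_2)=(i,j)$, and let $R=(l_1,r_1)\times(l_2,r_2)$. The operator of \cite{RS}, for uncorrelated noise, is
\begin{align*}
\cL_{ij}\xi(x)={}&\sum_{k=1}^2\Big(\tfrac12\beta_k^2\,\xi_{x_kx_k}(x)+(-1)^{i_k+1}\gamma_k\,\xi_{x_k}(x)\Big)\\
&+(-1)^{i+j}\int\Big(\xi(x+y)-\xi(x)-\frac{y\cdot\nabla\xi(x)}{1+|y|}\Big)K(dy).
\end{align*}
We take this operator as given. We allow any $\gamma_k\in\R$, any $\beta_k\neq0$, and any measure $K$ on $(0,\infty)^2$ of total mass $M\in(0,\infty)$. The argument in \cite{RS} also requires $\beta_k\ne0$ and $M<\infty$. Neither the operator nor the envelopes depend on the sign of $\beta_k$, so we take $\beta_k>0$.

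Put $C_k=\int y_k(1+|y|)^{-1}K(dy)$ and
$$B_1=\frac{\gamma_1+(-1)^jC_1}{\beta_1},\qquad B_2=\frac{\gamma_2+(-1)^iC_2}{\beta_2},\qquad d_k=\frac{r_k-l_k}{\beta_k}.$$
Let $t_k=(x_k-l_k)/\beta_k$ if $i_k=0$, and $t_k=(r_k-x_k)/\beta_k$ if $i_k=1$. Then $R$ is the set where $0<t_k<d_k$ for $k=1,2$, and
$$\cL_{ij}=\cA+(-1)^{i+j}(H-M),$$
where
$$\cA=\cA_1+\cA_2,\qquad \cA_k=\tfrac12\partial_{t_k}^2-B_k\partial_{t_k},\qquad Hv(x)=\int v(x+y)\,K(dy).$$
In every world, the problem of \cite{RS} now reads
\begin{equation}\label{bvp}
\begin{gathered}
\cL_{ij}\xi=0\ \text{ and }\ \xi>0\ \text{ in }R,\\
\xi=1\text{ at }t_1=t_2=0,\qquad \xi=0\text{ on the sides }t_1=d_1\text{ and }t_2=d_2.
\end{gathered}
\end{equation}
No values are prescribed elsewhere.

\begin{definition}\label{def}
A bounded upper semicontinuous $u:\R^2\to\R$ is a \emph{sub-solution} if
$$\cA\phi(x)+(-1)^{i+j}\big(Hu(x)-Mu(x)\big)\ge0$$
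whenever $\phi$ is $C^2$ and $u-\phi$ has a local maximum at $x\in R$. A \emph{super-solution} is lower semicontinuous and satisfies the reverse inequality at local minima. We call $\xi$ a \emph{viscosity solution} if its upper semicontinuous envelope is a sub-solution and its lower one is a super-solution.
\end{definition}

In \cite{RS}, $u$ is replaced by $\phi$ for jumps shorter than $\delta$, the radius of a ball on which the extremum holds. Definition \ref{def} is the limit $\delta\to0$. For $i=j$ the two are equivalent, since the replacement only helps the inequality. For $i\ne j$ the limit has to be taken: if $K$ has mass in that ball, changing $\phi$ away from $x$ would violate the inequality for any $u$.

For $\lambda\in\R$ and $q=\sqrt{B_k^2+\lambda}$, let
$$f_{k,\lambda}(t_k)=e^{B_kt_k}\,\frac{\sinh(q(d_k-t_k))}{\sinh(qd_k)},\qquad \Phi_\lambda=f_{1,\lambda}f_{2,\lambda}.$$
The quotient is read as a limit if $q=0$, and as a quotient of sines if $q$ is imaginary. Differentiation gives
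\begin{equation}\label{ode}
\cA_kf_{k,\lambda}=\tfrac{\lambda}{2}f_{k,\lambda},\qquad f_{k,\lambda}(0)=1,\qquad f_{k,\lambda}(d_k)=0,\qquad \cA\Phi_\lambda=\lambda\Phi_\lambda .
\end{equation}
The envelopes of \cite{RS} are exactly $L_{ij}=\Phi_L$ and $U_{ij}=\Phi_{-L}$. The assertion of \cite[Theorem 3.6]{RS} is that \eqref{bvp} has a viscosity solution with
\begin{equation}\label{claim}
L_{ij}\le\xi\le U_{ij}\quad\text{in }R
\end{equation}
for a positive constant $L$. The proof there chooses $L\ge M$. Note also that $U_{ij}$ is defined and positive throughout $R$ only if
$$L<\Lambda:=\min_{k}\big(B_k^2+\pi^2/d_k^2\big),$$
and that both of its factors are then positive. Thus $L<\Lambda$ is already part of the assertion.

\section{Existence and Bounds}
\label{sec:proof}

We quote one classical result, which involves no integral term. It is a special case of \cite[Theorems 3.3 and 6.13]{GT}, since a rectangle satisfies the exterior sphere condition.

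\begin{theorem}\label{classical}
Let $c\ge0$. For every polynomial $h$ and every $g\in C(\partial R)$, there is $u\in C^2(R)\cap C(\bar R)$ with $(c-\cA)u=h$ in $R$ and $u=g$ on $\partial R$. If $w\in C^2(R)\cap C(\bar R)$ satisfies $(c-\cA)w\ge0$ in $R$ and $w\ge0$ on $\partial R$, then $w\ge0$ in $R$.
\end{theorem}

Write $f_k=f_{k,0}$, and let $\theta_k$ solve $\cA_k\theta_k=-1$ with $\theta_k(0)=\theta_k(d_k)=0$. Explicitly, $\theta_k=(t_k-d_k(1-f_k))/B_k$, or $t_k(d_k-t_k)$ if $B_k=0$. Throughout, $\|\cdot\|$ is the supremum norm.

\begin{lemma}\label{profiles}
On $(0,d_k)$, the function $f_k$ is strictly decreasing and $\theta_k$ is positive. For every $L>0$,
$$\kappa_k(L):=\inf_{(0,d_k)}\frac{f_k-f_{k,L}}{\theta_k}>0.$$
If also $L<\Lambda$, then
\begin{equation}\label{gap}
f_{k,-L}-f_k\ \ge\ f_k-f_{k,L}\ \ge\ \kappa_k(L)\,\theta_k .
\end{equation}
\end{lemma}

\begin{proof}
We have $2\cA_kw=e^{2B_kt}(e^{-2B_kt}w')'$. Hence $f_k'$ has constant sign. Moreover, if $w$ vanishes at both endpoints and $\cA_kw<0$ between them, then $e^{-2B_kt}w'$ is strictly decreasing. In that case $w'(0)>0>w'(d_k)$ and $w>0$ inside.

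By \eqref{ode}, this applies to $\theta_k$ and to $f_k-f_{k,L}$. Their quotient is therefore positive, with positive limits at both endpoints. For $L<\Lambda$ it applies to $f_{k,-L}-f_k$, and then to $f_{k,-L}+f_{k,L}-2f_k$, whose image under $\cA_k$ is $\frac L2(f_{k,L}-f_{k,-L})<0$.
\end{proof}

The next lemma is the routine extension of Theorem \ref{classical} to continuous $h$.

\begin{lemma}\label{linear}
For $c\ge0$, there is a linear map $S_c:C(\bar R)\times C(\partial R)\to C(\bar R)$ such that $u=S_c(h,g)$ equals $g$ on $\partial R$ and has the following properties.
\begin{enumerate}
\item[(i)] If $w\in C^2(R)\cap C(\bar R)$, $(c-\cA)w\ge h$ in $R$, and $w\ge g$ on $\partial R$, then $w\ge u$. The same holds with all inequalities reversed.
\item[(ii)] If $\phi$ is $C^2$, then $cu-\cA\phi\le h$ at local maxima of $u-\phi$ in $R$, and $cu-\cA\phi\ge h$ at local minima.
\end{enumerate}
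\end{lemma}

\begin{proof}
Take polynomials $h_n\to h$ uniformly on $\bar R$, with solutions $u_n$ from Theorem \ref{classical}. Since $(c-\cA)\theta_1\ge1$, that theorem gives
$$|u_n-u_m|\le\|h_n-h_m\|\theta_1,\qquad u_n\le w+\|h_n-h\|\theta_1$$
for $w$ as in (i). So $u_n$ converges uniformly. The limit $u$ is independent of the approximation, is linear in $(h,g)$, and satisfies (i).

For (ii), make a local maximum at $x_0$ strict by adding $|x-x_0|^4$ to $\phi$. Then $u_n-\phi$ has local maxima at points $x_n\to x_0$. At these points $\cA u_n\le\cA\phi$, so $cu_n-\cA\phi\le h_n$. Let $n\to\infty$. The reversed statements follow by changing signs.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
In each of the following cases, \eqref{bvp} has a continuous viscosity solution $\xi$ satisfying the stated bounds on $\bar R$.
\begin{enumerate}
\item[(a)] For $ij=00$, we have $\Phi_M\le\xi\le\Phi_0$. Moreover, $L_{00}\le\xi\le U_{00}$ for every $L$ with $M\le L<\Lambda$.
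\item[(b)] For $ij=01$, if $0<L<\Lambda$ and $2M\le\kappa_2(L)$, we have $L_{01}\le\xi\le U_{01}$. The same holds for $ij=10$, with $\kappa_1$ in place of $\kappa_2$.
\item[(c)] For $ij=11$, we have $\Phi_0\le\xi\le\Phi_0+M\min(\theta_1,\theta_2)$. Hence $L_{11}\le\xi$ for every $L>0$. If $0<L<\Lambda$, then $\xi\le U_{11}$ at every point where
$$\kappa_2(L)f_1+\kappa_1(L)f_2\ge M.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Extend $f_k$ by $1$ for $t_k<0$ and by $0$ for $t_k>d_k$. This extends $\Phi_0=f_1f_2$ to the plane. As a function of $x_k$, the factor $f_k$ is nonincreasing if $i_k=0$ and nondecreasing if $i_k=1$.

Let $X$ be the set of continuous functions on $\R^2$ that equal $\Phi_0$ outside $R$. It is complete in the uniform metric, and $Hv$ is continuous for $v\in X$ by dominated convergence. Define $T:X\to X$ on $\bar R$ by
$$Tv=\begin{cases}S_M(Hv,\Phi_0),& i=j,\\ S_0(Mv-Hv,\Phi_0),& i\ne j.\end{cases}$$
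By Lemma \ref{linear}(ii), a fixed point of $T$ is a viscosity solution with the boundary values in \eqref{bvp}. Its positivity will follow from the lower bounds. Every estimate of $Tv$ below comes from Lemma \ref{linear}(i). By symmetry, we omit the world $10$.

First, $T$ is a contraction. For $i=j$, let $\psi=\exp\big((B_1-\sqrt{B_1^2+2M})\,t_1\big)$. Then $0<\psi\le1$ on $\bar R$ and $(M-\cA)(1-\psi)=M$, so
$$|Tv-T\tilde v|\le(1-\psi)\|v-\tilde v\|.$$
For $ij=01$, the equation $-\cA\theta_2=1$ and the hypothesis in (b) give
$$|Tv-T\tilde v|\le2M\theta_2\|v-\tilde v\|\le(f_2-f_{2,L})\|v-\tilde v\|.$$
In both cases the factor has maximum less than $1$ on $\bar R$. Thus $T$ has a unique fixed point $\xi$, which lies in every nonempty closed set preserved by $T$. Each of the three closed sets below contains $\Phi_0$.

\smallskip
(a) Consider the $v\in X$ with $0\le v\le\Phi_0$. Since $\Phi_0$ is nonincreasing in $x_1$ and $x_2$, we have, for every $L\ge M$,
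$$(M-\cA)\Phi_L\le0\le Hv\le M\Phi_0=(M-\cA)\Phi_0\quad\text{in }R.$$
As $\Phi_L\le\Phi_0$ on $\partial R$, it follows that $0\le\Phi_L\le Tv\le\Phi_0$ on $\bar R$. So the set is preserved, and $\Phi_L\le\xi\le\Phi_0$. If $L<\Lambda$, then $\Phi_0\le\Phi_{-L}$ by \eqref{gap}.

\smallskip
(b) Consider the $v\in X$ with $0\le v\le2f_1$. Since $f_1$ is nonincreasing in $x_1$, both $Mv$ and $Hv$ lie between $0$ and $2Mf_1$. Hence
$$|Mv-Hv|\le2Mf_1=-\cA(2Mf_1\theta_2)\quad\text{in }R,$$
and therefore
$$|Tv-f_1f_2|\le2Mf_1\theta_2\le f_1(f_2-f_{2,L})\quad\text{on }\bar R.$$
In particular $0\le Tv\le2f_1$, so the set is preserved. Taking $v=\xi$ and using \eqref{gap}, we obtain
$$\Phi_L\le f_1f_{2,L}\le\xi\le f_1f_{2,-L}\le\Phi_{-L}.$$

(c) Consider the $v\in X$ with $\Phi_0\le v\le1$. Now $\Phi_0$ is nondecreasing in $x_1$ and $x_2$, so for $k=1,2$,
$$(M-\cA)\Phi_0=M\Phi_0\le Hv\le M=(M-\cA)1\le(M-\cA)(\Phi_0+M\theta_k)\quad\text{in }R.$$
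Hence $\Phi_0\le Tv\le\min(1,\Phi_0+M\theta_k)$ on $\bar R$. The set is preserved, and $\xi$ obeys these bounds. The remaining claims follow from $\Phi_L\le\Phi_0$ and from \eqref{gap}, which gives
\[
\Phi_{-L}\ge\Phi_0+\big(\kappa_2(L)f_1+\kappa_1(L)f_2\big)\min(\theta_1,\theta_2).\qedhere
\]
\end{proof}

\begin{remark}\label{explicit}
The constant $\kappa_k(L)$ has a closed form. Drop the index $k$, and put $q=\sqrt{B^2+L}$. The limit of $(f-f_L)/\theta$ at $t=d$ is
$$\kappa=B\,\frac{B/\sinh(Bd)-q/\sinh(qd)}{Bd/\sinh(Bd)-e^{-Bd}},$$
or $d^{-2}(1-qd/\sinh(qd))$ if $B=0$. This limit is the infimum. Indeed, $f_L$ decreases, because $e^{-2Bt}f_L'$ increases and is negative at $d$. So for $w=f-f_L-\kappa\theta$, the function $\cA w=\kappa-\frac L2f_L$ increases. Thus $e^{-2Bt}w'$ first falls and then rises to its final value $0$. It follows that $w$ first rises and then falls, and so $w\ge0$.
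\end{remark}

\begin{remark}
The range $M\le L<\Lambda$ in (a) is exactly the range in which $U_{00}$ is positive and $L_{00}$, continued by zero beyond the sides $t_k=d_k$, is a sub-solution. For $\cL_{00}L_{00}=(L-M)L_{00}+HL_{00}$, and by monotonicity
$$0\le HL_{00}(x)/L_{00}(x)\le K(R-x)\to0\quad\text{as }x\to(r_1,r_2).$$
\end{remark}

\section{Counterexamples to the Unrestricted Statement}
\label{sec:counter}

Both examples occur within the model of \cite{RS}. There $K=K_1\otimes K_2$ with $K_k(dy)=a_k\log(1+y)\,\nu(dy)$, and
\begin{align*}
|\beta_k|&=\frac{a_k}{\sigma_k}\int(1\wedge y)\,y\,\nu(dy),\\
\gamma_k&=a_k\int_{y>1}y\,\nu(dy)-\frac{\beta_k^2}{2}+a_k\int_0^1\big(\log(1+y)^2-y\big)\nu(dy),
\end{align*}
where $a_k,\sigma_k>0$ and $\nu$ is the L\'evy measure under the null hypothesis. The first result applies to every nonzero $\nu$ with compact support in $(0,\min_k(r_k-l_k))$, however small $M$ may be.

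\begin{theorem}\label{corner}
Let $ij=11$, and let $K$ have compact support in $(0,r_1-l_1)\times(0,r_2-l_2)$. Then there is no $L>0$ for which a viscosity solution satisfies \eqref{claim}, whatever its values outside $R$.
\end{theorem}

\begin{proof}
Suppose otherwise. The lower semicontinuous envelope $u$ of the solution is a super-solution that also satisfies \eqref{claim}. Put $z_k=d_k-t_k$, so that $z=0$ is the corner $x^0=(l_1,l_2)$ and $\cA=\frac12\Delta_z+B\cdot\nabla_z$. Each factor of $U_{11}$ is smooth and vanishes at $z_k=0$, so
$$0\le u\le Nz_1z_2\quad\text{in }R$$
for some $N$. For $x\in R$ near $x^0$, all jumps from $x$ land in $R$. Hence
$$Hu(x)-Mu(x)\ge HL_{11}(x)-MNz_1z_2\longrightarrow HL_{11}(x^0)>0\quad\text{as }x\to x^0.$$
Thus $Hu-Mu\ge b>0$ on some quarter disc $Q=\{z_1,z_2>0,\ |z|<\varrho\}\subset R$.

Let $w=z_1z_2\log(\varrho/|z|)$. It vanishes on $\partial Q$, its gradient is bounded, and $\Delta w=-4z_1z_2/|z|^2\ge-2$. Choose $\epsilon>0$ with $\epsilon\cA w>-b$ in $Q$. If $u-\epsilon w$ were negative somewhere in $Q$, it would attain its minimum inside $Q$. At that point
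$$0\ge\epsilon\cA w+Hu-Mu>0,$$
which is impossible. So $\epsilon w\le u\le Nz_1z_2$ in $Q$. This says $\epsilon\log(\varrho/|z|)\le N$, which fails as $z\to0$.
\end{proof}

\begin{theorem}\label{large}
In each world, the parameters of the model can be chosen so that $M>\Lambda$. Then \eqref{bvp} and \eqref{claim} are incompatible for every $L\ge M$. If $i\ne j$, the same parameters admit no viscosity solution that vanishes beyond the sides $t_k=d_k$ and satisfies $\xi\ge L_{ij}$ in $R$ for some $L>0$.
\end{theorem}

\begin{proof}
Let $\nu$ be the unit mass at $100$, let $a_1=a_2=1$, and let $R$ be a square of side $100$. Then $M=(\log101)^2\in(21,22)$, $0<C_k<M$, and $\gamma_k=100-\beta_k^2/2$. Choose $\sigma_k$ so that $B_k=0$. This means $\beta_k^2=2(100\pm C_k)<244$, so $\pi^2/d_k^2<1$ and $\Lambda<1<M$.

Now let $i\ne j$, and let $u$ be the lower semicontinuous envelope of a solution as in the statement. One of the sides $x_k=r_k$ is a side $t_k=d_k$, and every jump from $R$ crosses it. So $Hu=0$ in $R$. The function $\chi=\prod_k\cos(2\pi(t_k-d_k/2)/d_k)$ is positive in the concentric square of half the side length, vanishes on its boundary, and satisfies $\cA\chi\ge-4\chi$ inside. Since $u\ge L_{ij}>0$ on the closure of that square, a positive multiple $\phi$ of $\chi$ touches $u$ from below at an interior point. There $0\ge\cA\phi+Mu\ge(M-4)u>0$, a contradiction.
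\end{proof}

\begin{remark}
The argument in \cite{RS} assumes that $\xi(x+y)/\xi(x)$ is bounded. This fails when jumps enter $R$ from a side on which $\xi$ vanishes. For the same reason, the envelopes are in general sub- and super-solutions only of $\cA$, and we do not assert that property for $\cL_{ij}$. For $K$ as in Theorem \ref{corner} and $0<L<\Lambda$, we have $\cL_{11}U_{11}\to HU_{11}(x^0)>0$ and $\cL_{01}L_{01}\to-HL_{01}(x^0)<0$ at $x^0$.
\end{remark}

\begin{remark}
The provisos (A6) and (A7) of \cite[Theorem 3.6]{RS} do not exclude these examples. Condition (A7) concerns the dependence of the operator on $x$, and our coefficients are constant. As printed, (A6) requires two limits to be negative. For a linear operator each is the negative of the other, so we treat the first sign as a misprint, rather than regard the theorem as vacuous. With that sign reversed, (A6) holds along the sides of $R$ in every world, because the nondegenerate second-order term dominates.
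\end{remark}

\section{Conclusion}
\label{sec:end}

Once the finite jump term is moved to the right-hand side, the corrected envelope theorem follows from a contraction and three short comparisons. The solution is continuous and takes its boundary values pointwise. The iterates $T^n\Phi_0$ converge to it geometrically.

Two questions remain. The first is the exact range of parameters for which \eqref{claim} holds in the worlds $01$ and $10$. The second concerns the operators themselves. For $i\ne j$, the negative jump term prevents $\cL_{ij}$ from generating a Markov process. Also, the obstruction in Theorem \ref{corner} comes from simultaneous jumps of the two coordinates, which independent sensors do not have. The derivation of these operators should therefore be revisited before $\xi$ is interpreted as the probability of a correct decision.

\end{document}
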